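# Characterizing the Choquet integral with unknown utilities: what can finite examples tell?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Choquet integral model in which both the capacity and the partial utility functions are unknown. For continuous and strictly increasing preferences on a product of $n$ open intervals, we give necessary and sufficient axioms, with no assumption that the criteria share common utility levels. We also show that such a preference is representable as soon as all its finite restrictions are. With two or three criteria, restrictions of bounded size suffice. With four or more criteria they do not, and no finite list of first-order axioms characterizes the model among these preferences.

## 1 Introduction

The classical axiomatizations of the Choquet integral come from decision under uncertainty [7, 12], where all coordinates take their values in one set. In multi-criteria decision aid (MCDA) the attributes are different sets, and the utility functions that make them commensurate must be found together with the capacity. Bouyssou, Couceiro, Labreuche, Marichal and Mayag [1] observed that this freedom makes the model hard to refute. They found non-representable examples with 6 comparisons on two criteria and 11 comparisons on three, and proposed to use such examples to build a full characterization. We address two questions that come from this proposal.

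The first question is the characterization itself. Labreuche [4] gave conditions on a numerical overall utility. The closest work on preference relations is by Timonin, who gave a representation theorem for two criteria [9] and then for $n$ criteria [10]. The latter needs an assumption on the "geometry of $X$": each group of interacting criteria must have two alternatives whose levels are pairwise on a par. This assumption serves to rule out utility functions with disjoint ranges, and its removal is left open in [10].

Theorem 1 (see Sections 3 and 4) gives necessary and sufficient axioms with no such assumption, for continuous and strictly increasing preferences on open intervals. It also shows that every non-representable preference of this kind contains a finite non-representable example. In other respects Timonin's setting is wider than ours, since he allows null weights and uses solvability instead of continuity.

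The second question is whether finitely many examples, or finitely many axioms, are enough. Impossibility results of this type are classical when finite or non-uniquely representable structures are admitted [6, 8, 11]. For the additive model the difficulty disappears on connected domains, where one cancellation condition suffices [2, 12]. For the Choquet model, on the class of preferences above, the answer depends on the number of criteria.

- For $n\le3$, finitely many forbidden configurations characterize the model (Theorem 2, Section 5.1).
- For $n\ge4$, no finite list of first-order axioms does, whatever their quantifiers (Theorem 3, Section 5.2). Adding restricted solvability or an Archimedean axiom does not help, since all the preferences involved are continuous on a connected domain.

## 2 Preliminaries

### 2.1 The Choquet integral model

Let $N=\{1,\dots,n\}$ with $n\ge2$, and let $X=X_1\times\dots\times X_n$, where each $X_i$ is a nonempty open real interval. A relation $\succsim$ on $X$ is a *regular preference* if it is a continuous weak order and $x\succ y$ whenever $x\ge y$ and $x\ne y$. **All preferences below are regular.** We fix a continuous function $W$ representing $\succsim$ (see [12]).

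A *capacity* is a monotone function $\mu:2^N\to[0,1]$ with $\mu(\emptyset)=0$ and $\mu(N)=1$. The Choquet integral of $v\in\mathbb R^n$ is
$$C_\mu(v)=\int_{\mathbb R}\big(\mu(\{k:v_k>\theta\})-\mathbf 1_{\theta<0}\big)\,d\theta. \tag{1}$$
On each cone $v_{\tau(1)}\ge\dots\ge v_{\tau(n)}$ it is a weighted sum, in which $\tau(1),\dots,\tau(k)$ have total weight $\mu(\{\tau(1),\dots,\tau(k)\})$.

Given utility functions $u_i:X_i\to\mathbb R$, we write $C(x)=C_\mu(u_1(x_1),\dots,u_n(x_n))$. A set $Y\subseteq X$ is *representable* if, for some $(\mu,u)$,
$$x\succsim y\iff C(x)\ge C(y)\qquad\text{for all }x,y\in Y.$$
When $Y=X$ we say that $\succsim$ is representable.

A *grid* is a product of nonempty finite sets $G_i\subset X_i$, and its *size* is $\max_i|G_i|$. Every finite set of comparisons takes place in a grid. In a representation of a grid, $u_i$ is strictly increasing on $G_i$. By interpolation, we always take it continuous and strictly increasing on $X_i$.

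For a function $F$ and a quadruple $(x^1,\dots,x^4)$ of alternatives, put
$$\Delta F=F(x^1)-F(x^2)-F(x^3)+F(x^4).$$
A *rectangle* on criteria $i\ne j$ is a quadruple
$$r^1=(a,p,z),\quad r^2=(b,p,z),\quad r^3=(a,q,z),\quad r^4=(b,q,z),$$
with $a,b\in X_i$, $p,q\in X_j$ and $z\in X_{-ij}$. Its *base* is the product of the closed intervals spanned by $a,b$ and by $p,q$. When a base is subdivided, $\Delta F$ is the sum of its values on the pieces.

### 2.2 Local additive representations

A *box* is a product of nonempty open intervals with end points in the sets $X_i$. It is *flat* if, for every $i$, all $a,b,c,d\in X_i$ and all $x,y,v,w\in X_{-i}$,
$$(a,x)\precsim(b,y),\quad (a,v)\succsim(b,w),\quad (c,x)\succsim(d,y)\quad\Longrightarrow\quad(c,v)\succsim(d,w), \tag{2}$$
whenever these eight alternatives are in the box. We use the additive representation theorem ([2], [12, Chapter III]): a box $B$ is flat if and only if $\succsim$ is represented on $B$ by some $F(x)=\sum_i f_i(x_i)$ with continuous $f_i$.

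In this case $F=\varphi\circ W$, where $\varphi$ is continuous and strictly increasing on the open interval $W(B)$. We call $\varphi$ a *chart*. The intermediate value theorem, applied to $f_1$ and $f_2$, gives the following fact.

**(R)** Let $B'\subseteq B$ be a box and $y\in B'$. If $W(x^1),W(x^2),W(x^3)$ are close enough to $W(y)$, then $B'$ contains a rectangle with $r^k\sim x^k$ for $k=1,2,3$. On this rectangle $\Delta F=0$.

Two continuous strictly increasing functions $\varphi,\psi$ on open intervals are *compatible* if each point common to their domains has a neighbourhood in which
$$\varphi(a)+\varphi(c)=2\varphi(b)\iff\psi(a)+\psi(c)=2\psi(b).$$

**Lemma 1** *Suppose that the domains of a family of pairwise compatible functions have as union an open interval $J$. Then there is a continuous strictly increasing $\Phi$ on $J$ of which every member of the family is, on its domain, a positive affine transform. The function $\Phi$ is unique up to such a transform.*

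**Proof:** For two members, $\psi\circ\varphi^{-1}$ is continuous and satisfies Jensen's equation locally. Hence it is affine on its domain, which is an interval. By compactness there is an increasing sequence $(s_k)_{k\in\mathbb Z}$, tending to the two ends of $J$, such that each $[s_k,s_{k+2}]$ lies in the domain of a member. Rescale these members successively so that consecutive ones agree. This defines $\Phi$. Every $\varphi\circ\Phi^{-1}$ is locally affine, hence affine. Uniqueness follows in the same way. ■

## 3 A characterization of the Choquet integral model

Axioms A1 and A3 below are consistency conditions on trade-offs, in the tradition of [10, 12]. Axiom A2 locates commensurate levels through failures of additivity, an idea found in [1, Example 1] and developed, with an acyclicity requirement, in [9, 10]. Axiom A4 takes the place of the geometric assumption of [10].

### 3.1 Measuring the overall value

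A quadruple $(x^1,\dots,x^4)$ is *balanced* if some flat box contains a rectangle with $r^k\sim x^k$ for all $k$. We call $y$ a *midpoint* of $x$ and $z$ if $(x,y,y,z)$ is balanced.

**A1.** Every indifference class meets a flat box, and any two midpoints of the same pair of alternatives are indifferent.

**Lemma 2** *Suppose that every indifference class meets a flat box. The following are equivalent:*

1. *A1 holds;*
2. *all charts are compatible;*
3. *$\succsim$ has a continuous representation $V$ which, on each flat box, is a positive affine transform of each continuous additive representation.*

*The function $V$ is unique up to a positive affine transform.*

**Proof:** Let $\varphi$ be a chart, and let $W(x),W(y),W(z)$ be close to a given point of its domain. If $\varphi(W(x))+\varphi(W(z))=2\varphi(W(y))$, then $y$ is a midpoint of $x$ and $z$ by (R). So 1 implies 2. Lemma 1 shows that 2 implies 3, with $V=\Phi\circ W$, and gives uniqueness. Under 3, balanced quadruples have $\Delta V=0$, which gives 1. ■

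### 3.2 Revealed commensurability

A rectangle is *skew* if $(r^1,r^2,r^3,x)$ is balanced for some $x\not\sim r^4$. Two levels $a\in X_i$ and $p\in X_j$, with $i\ne j$, *match* if every neighbourhood of $(a,p)$ contains the base of a skew rectangle. We then write $a\approx p$. This relation is symmetric, and the matches form a closed subset $\Gamma_{ij}$ of $X_i\times X_j$.

**A2.** There are no distinct criteria $i_1,\dots,i_m$, $m\ge2$, and levels $a_k,b_k\in X_{i_k}$ such that
$$a_1<b_1\approx a_2<b_2\approx\dots\approx a_m<b_m\approx a_1.$$

**Lemma 3** *Assume A1.*

1. *A pair is a match if and only if each of its neighbourhoods contains the base of a rectangle with $\Delta V\ne0$. Every such base contains a match.*
2. *Let $I,J$ be open intervals. If $\Gamma_{ij}\cap(I\times J)$ is covered by finitely many horizontal and vertical lines, then it is empty.*
3. *Under A2, $\Gamma_{ij}$ is a chain for the componentwise order, with at most two points on each horizontal or vertical line.*

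**Proof:** A skew rectangle has $\Delta V\ne0$. Conversely, from a rectangle with $\Delta V\ne0$, repeated subdivision gives nested rectangles with $\Delta V\ne0$ that shrink to a point. Apply (R) in a flat box meeting the indifference class of this point. It shows that these rectangles are eventually skew. This proves 1.

For 2, the lines cut any base in $I\times J$ into bases whose interiors contain no match. On each piece $\Delta V=0$, by 1 and continuity. So $I\times J$ contains no match.

For 3, the chain property is A2 with $m=2$. Suppose that $a$ matches three levels $p<p'<p''$ of criterion $j$. By the chain property, all matches in $X_i\times(p,p'')$ have first coordinate $a$. This contradicts 2. Horizontal lines are treated in the same way. ■

### 3.3 Measuring each criterion

We call $z\in X_{-i}$ *free* for $I\subseteq X_i$ if no level of $I$ matches a coordinate of $z$.

**A3.** Let $y,z\in X_{-i}$ be free for $[a,c]$, and let $b,b'\in(a,c)$. If $(b,y)$ is a midpoint of $(a,y)$ and $(c,y)$, and $(b',z)$ is a midpoint of $(a,z)$ and $(c,z)$, then $b=b'$.

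Assume A1 and A2. By Lemma 3, each level $a\in X_i$ has a free $z$. As the sets $\Gamma_{ik}$ are closed, there are an open interval $I\ni a$ and a box $Z\ni z$ in $X_{-i}$ all of whose points are free for $I$. Changing one coordinate at a time and using Lemma 3, we find that
$$V(s,y)-V(s,z)\ \text{ does not depend on } s\in I,\quad\text{for each }y\in Z. \tag{3}$$
A *section* on criterion $i$ is a function $V(\cdot,z)$ restricted to an open interval for which $z$ is free.

**Lemma 4** *Under A1 and A2, the following are equivalent:*

1. *A3 holds;*
2. *on each criterion, all sections are compatible;*
3. *there are continuous strictly increasing $t_i:X_i\to\mathbb R$ such that every section on $i$ is a positive affine transform of $t_i$.*

*Each $t_i$ is unique up to a positive affine transform.*

**Proof:** Near any given value, numerical midpoints for $V$ are midpoints, by (R). So 1 implies 2. Lemma 1 shows that 2 implies 3, and gives uniqueness. Assume 3, and take $a,b,b',c,y,z$ as in A3. Both $y$ and $z$ are free for an open interval containing $[a,c]$. Hence $2t_i(b)=t_i(a)+t_i(c)=2t_i(b')$. ■

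Assume A1–A3 and use the scales $t_i$ as coordinates. Lemma 4 and (3) give the following fact.

**(L)** The derivative $\partial_iV$ exists and is locally constant on the open set where $x_{-i}$ is free for $x_i$. In particular, $V$ is affine near any point no two of whose coordinates match.

Two matches $(a,p),(b,q)\in\Gamma_{ij}$ with $a<b$ and $p<q$ determine an increasing affine map $h:\mathbb R\to\mathbb R$, by
$$h(t_i(a))=t_j(p),\qquad h(t_i(b))=t_j(q).$$
We call $h$ a *link* from $i$ to $j$. It converts the scale of one criterion into that of the other.

**A4.** If $i_1,\dots,i_m$ are distinct, $m\ge2$, $i_{m+1}=i_1$, and $h_k$ is a link from $i_k$ to $i_{k+1}$, then $h_m\circ\dots\circ h_1$ is the identity.

Rescaling the $t_i$ only conjugates this composition. So A4 is a property of $\succsim$ alone.

### 3.4 The representation theorem

**Theorem 1** *For a regular preference on $n\ge2$ criteria, the following are equivalent:*

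(a) *$\succsim$ is representable;*

(b) *every grid is representable;*

(c) *A1, A2, A3 and A4 hold.*

*The utility functions in (a) can then be chosen continuous.*

Clearly (a) implies (b). We show in Section 4 that (b) implies (c).

**Proof that (c) implies (a):** We first align the scales. Join $i$ and $j$ by an edge if $\Gamma_{ij}\ne\emptyset$. By Lemma 3, such a $\Gamma_{ij}$ is infinite, and each of its points is strictly below or strictly above another one in both coordinates. So every match lies on the graph of a link. By A4 with $m=2$, there is only one link $h_{ij}$ from $i$ to $j$, and $h_{ji}=h_{ij}^{-1}$.

Choose increasing affine maps $g_i$ with $g_j\circ h_{ij}=g_i$ on the edges of a spanning forest. By A4 this identity holds on all edges. With $u_i=g_i\circ t_i$, every match $(a,p)\in\Gamma_{ij}$ satisfies $u_i(a)=u_j(p)$.

Next we view $V$ as a function on $Q=\prod_iu_i(X_i)$. The hyperplanes $v_i=v_j$ cut $Q$ into open convex *chambers*. By (L), on each chamber
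$$V=c+\sum_iw_iv_i,\qquad\text{with all }w_i>0.$$
Write $w(S)=\sum_{i\in S}w_i$. If two chambers are adjacent along $v_i=v_j$, their expressions differ by a multiple of $v_i-v_j$, by continuity. A generic segment crosses one hyperplane at a time. Hence $c$ and $w(N)$ are the same in all chambers, and we normalize them to $0$ and $1$.

It remains to construct the capacity. Call $S\subseteq N$ *feasible* if
$$Q_S=\{v\in Q: v_i>v_j\text{ for all }i\in S,\ j\notin S\}$$
is nonempty. This set is open and convex. A hyperplane $v_i=v_j$ meets it only if $i,j$ are both in $S$ or both outside $S$. So $w(S)$ has the same value $\nu(S)$ in all chambers of $Q_S$. We have $\nu(\emptyset)=0$, $\nu(N)=1$ and $0\le\nu\le1$.

Let $\emptyset\ne S\subset T\ne N$ be feasible. Take $v\in Q_S$ and $v'\in Q_T$, with strictly separating thresholds $\theta$ and $\theta'$. Let $H$ be the closed interval spanned by $\theta,\theta'$. Define $v''\in Q$ as follows.

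- For $i\in S$, take $\max(v_i,v_i')$, which is above $H$.
- For $i\notin T$, take $\min(v_i,v_i')$, which is below $H$.
- For $i\in T\setminus S$, take a point of $H$ between $v_i$ and $v'_i$. It exists because $v_i<\theta$ and $v_i'>\theta'$.

Then $v''\in Q_S\cap Q_T$. So some chamber lies in both sets, and $\nu(S)\le\nu(T)$.

It follows that $\mu(A)=\max\{\nu(S):S\subseteq A,\ S\text{ feasible}\}$ is a capacity extending $\nu$. We have $V=C_\mu$ on every chamber, and hence on $Q$ by continuity. ■

## 4 What finite examples can reveal

We say that a grid *forces* a statement about $(\mu,u)$ if every representation of the grid satisfies it. Several grids can be joined by taking unions of levels. The join forces all that they force, and its size is at most the sum of their sizes. A number, or a grid, is *bounded* if it, or its size, has a bound depending only on $n$.

### 4.1 Three forcing arguments

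A representation of a grid may place its comonotone regions anywhere. As in [1, Section 4.2], we therefore repeat a configuration so often that one copy must be comonotone.

**Lemma 5** *Let $B$ be a box and $x\in B$. There are a set $P$ of boundedly many alternatives indifferent to $x$, and boxes $B_y$ with $y\in B_y\subseteq B$ for $y\in P$, with the following property. For every capacity and all continuous strictly increasing utilities, $C$ is additive on at least one $B_y$.*

**Proof:** Put $M=n^2$. For each $i<n$, choose $M$ levels close to $x_i$. If they are close enough, each combination of them is completed by a unique level $y_n$ into an alternative $y\in B$ with $y\sim x$. The level $y_n$ is strictly decreasing in each other coordinate. Let $P$ consist of these $M^{n-1}$ alternatives. Take the boxes $B_y=\prod_iB_{y,i}$ so small that $B_{y,i}$ lies entirely below $B_{y',i}$ whenever $y_i<y_i'$.

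Call $y$ *bad for* $i<j$ if $u_i(B_{y,i})$ meets $u_j(B_{y,j})$. Two points with $y_i<y'_i$ and $y_j>y'_j$ cannot both be bad for $i,j$.

If $j<n$, the bad points thus project onto a chain of an $M\times M$ array, which has at most $2M-1$ elements. If $j=n$, at most one point is bad for each choice of the coordinates other than $i$ and $n$. In both cases the proportion of bad points is less than $2/M$.

Since $\binom n2\cdot 2/M<1$, some $y$ is bad for no pair. Then $u(B_y)$ lies in one cone, where $C_\mu$ is a weighted sum. ■

The first forcing argument concerns differences of overall values.

**Lemma 6** *Let $\varphi$ be a chart. Each point of its domain has a neighbourhood with the following property. For every quadruple whose $W$-values lie in it, some bounded grid forces $\Delta C$ to have the same sign ($+$, $0$ or $-$) as $\Delta(\varphi\circ W)$.*

**Proof:** Let $\varphi$ come from the flat box $B$. Write the point as $W(x)$ with $x\in B$, and apply Lemma 5. Take the neighbourhood so small that, by (R), each $B_y$ contains a rectangle with $r^k\sim x^k$ for $k=1,2,3$. Take the smallest grid containing these rectangles and $x^1,\dots,x^4$.

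In any representation, $C$ is additive on one of the boxes. For the rectangle in this box, the given quadruple satisfies
$$\Delta C=C(x^4)-C(r^4),\qquad \Delta(\varphi\circ W)=\varphi(W(x^4))-\varphi(W(r^4)).$$
Both signs are determined by the comparison of $x^4$ with $r^4$. ■

Under A1, this lemma applies near every value, with $V$ in place of $\varphi\circ W$. The second argument concerns matches.

**Lemma 7** *Assume A1. If $(a,p)\in\Gamma_{ij}$ and $I\ni a$, $J\ni p$ are open intervals of levels, then some bounded grid forces $u_i(I)\cap u_j(J)\ne\emptyset$.*

**Proof:** By Lemma 3 and subdivision, there are rectangles with $\Delta V\ne0$ and bases in $I\times J$ that shrink to a point. By Lemma 6, a bounded grid forces $\Delta C\ne0$ on one of them.

Suppose that the intervals $u_i(I)$ and $u_j(J)$ were disjoint. For each $\theta$, one of the conditions $u_i>\theta$ and $u_j>\theta$ would then have a constant truth value on that rectangle. By (1) we would get $\Delta C=0$. ■

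The third argument concerns differences of partial utilities.

**Lemma 8** *Assume A1 and A2, and let $z$ be free for $a_0\in X_i$. There is an open interval $I\ni a_0$, for which $z$ is free, with the following property. If $a<b<c$ are in $I$ and $V(a,z)+V(c,z)=2V(b,z)$, then some bounded grid forces $u_i(a)+u_i(c)=2u_i(b)$.*

**Proof:** Take $I$ and $Z$ as in (3), so small that Lemma 6 applies to all quadruples in $I\times Z$. Put $M=n^2+3n$. For each $k\ne i$, choose $M$ disjoint nondegenerate closed intervals in the $k$-th factor of $Z$. By (3) and Lemma 6, a bounded grid forces
$$C(a,y)-2C(b,y)+C(c,y)=0\quad\text{and}\quad C(a,y)<C(c,y) \tag{4}$$
for every $y$ whose coordinates are end points of these intervals.

Fix a representation, and let $\alpha<\beta<\gamma$ be the utilities of $a,b,c$. Select one interval $[p_k,q_k]$ uniformly at random on each criterion $k\ne i$, independently. Its image $H_k=[u_k(p_k),u_k(q_k)]$ contains one of $\alpha,\beta,\gamma$ with probability at most $3/M$. Two images meet with probability less than $2/M$, by the chain argument of Lemma 5. So for some selection the $H_k$ are pairwise disjoint and avoid $\alpha,\beta,\gamma$.

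Take $y=(p_k)_{k\ne i}$. Put $S_\theta=\{k\ne i:u_k(p_k)>\theta\}$ and $e(\theta)=\mu(S_\theta\cup\{i\})-\mu(S_\theta)$. By (1), the equality in (4) reads
$$\int_\alpha^\beta e(\theta)\,d\theta=\int_\beta^\gamma e(\theta)\,d\theta. \tag{5}$$
The step function $e$ can jump only at the points $u_k(p_k)$. Suppose that $H_k\subset(\alpha,\gamma)$, and replace $p_k$ by $q_k$ in $y$. This changes $e$ only on $H_k$, where it now takes the value that it had just to the left of $H_k$. Only one side of (5) is affected, and (5) must still hold. So the jump at $u_k(p_k)$ is zero.

Thus $e$ is constant on $(\alpha,\gamma)$. It is positive by the inequality in (4). Now (5) gives $\beta-\alpha=\gamma-\beta$. ■

### 4.2 From finite examples to the axioms

**Proposition 1** *There is a number $K(n)$, depending only on $n$, such that a regular preference satisfies A1–A3 whenever all its grids of size at most $K(n)$ are representable.*

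**Proof:** All the grids in this proof are bounded, and we take $K(n)$ larger than their bounds.

*A1.* Suppose that the class of $x$ meets no flat box. Then each box $B_y$ of Lemma 5 contains a violation of (2), which lies in a grid of size at most 4. In a representation of the join of these grids, $C$ is additive on some $B_y$. This is a contradiction.

Next, apply Lemma 6 to two charts and one quadruple $(x,y,y,z)$, and represent the join of the two grids. This shows that the charts are compatible. Lemma 2 gives A1.

*A2.* Given a forbidden cycle, surround $a_k$ and $b_k$ by disjoint open intervals $I_k$ and $J_k$. By Lemma 7, a bounded grid forces the existence of numbers
$$\theta_k\in u_{i_k}(J_k)\cap u_{i_{k+1}}(I_{k+1}),\qquad k=1,\dots,m,$$
with indices modulo $m$. Then $\theta_1<\dots<\theta_m<\theta_1$, which is absurd.

*A3.* Take two sections defined at $a_0$, and levels $a<c$ close to $a_0$. Let $b$ and $b'$ be the numerical midpoints of $a,c$ for these sections. By Lemma 8, a bounded grid forces $u_i(b)=u_i(b')$, so $b=b'$. The sections are thus compatible, and Lemma 4 gives A3. ■

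**Proof that (b) implies (c) in Theorem 1:** By Proposition 1, only A4 remains. We use the $t_i$ as coordinates. Fix a cycle of links $h_1,\dots,h_m$ and the $2m$ matches defining them. Choose nondegenerate compact intervals $H_i\subset X_i$ containing all the levels involved in their interiors.

Let $\eta>0$ be small. By compactness, any three consecutive points of $H_i\cap\eta\mathbb Z$ lie in one of the intervals of Lemma 8, on which the corresponding section is affine. Hence some finite grid forces each $u_i$ to agree on $H_i\cap\eta\mathbb Z$ with an increasing affine map $\ell_i$. By monotonicity,
$$|\ell_i^{-1}(u_i(s))-s|\le\eta$$
between the first and the last of these points.

By Lemma 7, we can enlarge the grid so that, for each chosen match $(a,p)\in\Gamma_{ij}$, it also forces $u_i(a')=u_j(p')$ for some $a',p'$ within $\eta$ of $a,p$. Take a representation of this grid. The graph of $\ell_j^{-1}\circ\ell_i$ then passes within $2\eta$ of $(a,p)$ in each coordinate.

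Therefore, as $\eta\to0$, the affine map $\ell_{i_{k+1}}^{-1}\circ\ell_{i_k}$ converges to $h_k$. For every $\eta$, the composition of these $m$ maps is the identity. The same is then true of $h_m\circ\dots\circ h_1$. ■

## 5 When are finitely many axioms enough?

A *first-order sentence* has variables ranging over the sets $X_i$. It is built from the relations $=$, $<$ and $\succsim$ with connectives and quantifiers. For fixed $n$, each of A1, A2 and A3 is such a sentence. So is the statement that all grids of size at most $K$ are representable, since these grids carry only finitely many possible weak orders. A finite list of sentences amounts to a single one.

### 5.1 A finite characterization with 2 or 3 criteria

**Theorem 2** *For a regular preference on $n=2$ or $n=3$ criteria, the following are equivalent:*

(a) *$\succsim$ is representable;*

(b) *every grid of size at most $K(n)$ is representable;*

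(c) *A1, A2 and A3 hold.*

By Theorem 1 and Proposition 1, it suffices to derive A4 from A1–A3. We assume these three axioms in this subsection, and use the $t_i$ as coordinates.

**Lemma 9** *If $n\le3$, each nonempty $\Gamma_{ij}$ lies on a line of finite positive slope.*

**Proof:** Take $(i,j)=(1,2)$. It is enough to show that $\Gamma_{12}$ lies on a line, since Lemma 3 then gives the claim on the slope.

In the coordinates $(x_1+x_2,\,x_2-x_1)$, the chain $\Gamma_{12}$ is the graph of a 1-Lipschitz function. Extend this function to a 1-Lipschitz function on $\mathbb R$. We obtain a curve $\Lambda\supseteq\Gamma_{12}$ along which both $x_1$ and $x_2$ are nondecreasing.

The complement of $\Lambda$ consists of two open sides. The side $+$ is stable under decreasing $x_1$ and increasing $x_2$, and the side $-$ is stable under the opposite moves. It follows that $\Lambda$ and each of its sides meet any product of intervals in a connected set.

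If $n=2$, then $V$ is affine on each side by (L). The two affine functions differ, since there is a match, and they agree on $\Lambda\cap X$. This gives the line.

Let $n=3$. Extend $\Gamma_{13}$ to a curve $\Lambda'$ in the same way. If $\Gamma_{13}$ is empty, take instead $\Lambda'=\emptyset$ and put the whole plane on the side $+$.

For $\beta\in\{+,-\}$, let $I^\beta$ be the set of $s\in X_1$ such that $(s,z)$ is on the side $\beta$ of $\Lambda'$ for some $z\in X_3$. These two sets are open intervals, possibly empty, and they cover $X_1$. Indeed, otherwise $\Lambda'$ would contain some $\{s\}\times X_3$. Being a chain, it would have no other point in $X_1\times X_3$, contrary to Lemma 3(2).

Let $O^{\alpha\beta}$ be the set of $x\in X$ with $(x_1,x_2)$ on the side $\alpha$ of $\Lambda$ and $(x_1,x_3)$ on the side $\beta$ of $\Lambda'$. This set is open, its projection on $X_1$ is an interval, and its fibres are products of intervals. So it is connected. By (L), $\partial_1V$ has a constant value $d^{\alpha\beta}$ on it.

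Call $\beta$ *effective* if $O^{+\beta}$ and $O^{-\beta}$ are nonempty and $d^{+\beta}\ne d^{-\beta}$. The union $I$ of the sets $I^\beta$ with $\beta$ effective is an open interval, possibly empty. Hence $\Lambda_0=\Lambda\cap(I\times X_2)$ is connected. Two observations complete the proof.

- *The arc $\Lambda_0$ is straight.* Let $(a,p)\in\Lambda_0$. There is an open interval of levels $z$ with $(a,z)$ on an effective side. Choose one that does not match $p$. Near $(a,p)$, the function $V(\cdot,\cdot,z)$ is affine on each side of $\Lambda$, by (L). The two affine functions have different slopes in $x_1$ and agree on $\Lambda$. So $\Lambda_0$ is locally straight, hence straight.

- *The set $\Gamma_{12}$ lies in the closure of $\Lambda_0$.* Take a base $[a,b]\times[p,q]$ in the complement of this closure, and $z\in X_3$. We show that $\Delta V=0$. By continuity, we may assume that the horizontal lines at heights $p,q$ meet $\Lambda$, and the one at height $z$ meets $\Lambda'$, in at most one point each. This excludes only countably many heights. Except at three values of $s$, the derivative of $V(s,q,z)-V(s,p,z)$ on $[a,b]$ has the form $d^{\alpha\beta}-d^{\alpha'\beta}$. If $\alpha\ne\alpha'$, then $\{s\}\times[p,q]$ crosses $\Lambda$, so $s\notin I$ and $\beta$ is not effective. The derivative is thus zero in every case, and $\Delta V=0$. ■

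**Proof of Theorem 2:** By Lemma 9, there is at most one link $h_{ij}$ from $i$ to $j$, and A4 holds for $m=2$. It remains to treat the case where $n=3$ and all three sets $\Gamma_{ij}$ are nonempty. Rescale $t_2$ and $t_3$ so that $h_{12}$ and $h_{13}$ are the identity. We must show that $h=h_{23}$ is the identity.

A *triple difference* is the alternating sum of $V$ over the eight vertices of a product of three closed intervals. For each pair of criteria, it is a difference of two values of $\Delta V$ with the same base. There are two cases.

*Case 1: some triple difference is nonzero.* Repeated subdivision and Lemma 3 give a point whose three coordinates match pairwise. Cut the original product along the three coordinate planes through this point. Some piece has a nonzero triple difference, and by continuity we can shrink it so that it misses these planes. Subdividing again gives a second such point, which differs from the first in all coordinates. So the affine map $h$ has two fixed points and is the identity.

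*Case 2: all triple differences vanish.* Then the value of $\Delta V$ on a rectangle does not depend on the third coordinate. We claim that $\Gamma_{ij}$ is the whole segment in which the graph of $h_{ij}$ meets $X_i\times X_j$.

Given a match, fix a level of the third criterion matching neither of its coordinates. By (L), the resulting function of two variables is affine on each side of the segment near the match. The two affine functions differ, since otherwise $\Delta V$ would vanish on all nearby bases. As the segment is oblique, all its nearby points are matches. So $\Gamma_{ij}$ is open and closed in the segment, which proves the claim.

Write $[s]_i$ for the number $s$ viewed as a level of criterion $i$. The interval $X_1$ meets both $X_2$ and $X_3$. Suppose that $X_2$ and $X_3$ are disjoint, say with $X_3$ below $X_2$. Take $(p,q)\in\Gamma_{23}$. There are $c\in X_1\cap X_3$ with $c>q$, and $c'\in X_1\cap X_2$ with $c'<p$. Then
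$$[c]_1<[c']_1\approx[c']_2<[p]_2\approx[q]_3<[c]_3\approx[c]_1,$$
contrary to A2. So the three intervals meet pairwise, and $J=X_1\cap X_2\cap X_3$ is a nonempty open interval.

Suppose that $h(s)>s$ for some $s\in J$. Then there is $(p,q)\in\Gamma_{23}$ with $p\le s<q$. Indeed, if $h(s)\in X_3$ we take $p=s$. Otherwise $h(s)\ge\sup X_3$. We then take any $(p_0,q_0)\in\Gamma_{23}$ and any $q\in X_3$ above $s$ and $q_0$, and note that $p=h^{-1}(q)$ lies in $(p_0,s)\subset X_2$.

Choose $c,c'\in J$ with $s<c<c'<q$. Then
$$[p]_2<[c]_2\approx[c]_1<[c']_1\approx[c']_3<[q]_3\approx[p]_2,$$
again contrary to A2. Exchanging criteria 2 and 3 excludes $h(s)<s$. So $h$ is the identity on $J$, and hence everywhere. ■

### 5.2 A family of counter-examples with 4 criteria

The idea is to make criteria 1 and 3 commensurate in two ways: through criterion 2 at their lowest levels, and through criterion 4 at their highest levels. Whether the two ways agree depends on the total lengths of the two scales.

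**Example 1** *Let $\rho=\sqrt2$, $0<\varepsilon<1/2$ and $1<L<2$. Let $\succsim_{\varepsilon,L}$ be the preference on*
$$X=(0,1)\times(-1,\varepsilon)\times(0,L)\times(-\varepsilon,1)$$
*represented by*
$$U_L(x)=3\sum_i x_i-(x_2-x_1)^+-\Big(x_2-\frac{x_3}{\rho}\Big)^+-(x_1-1-x_4)^+-\Big(\frac{x_3-L}{\rho}-x_4\Big)^+,$$
*where $s^+=\max(s,0)$. For $n>4$, add factors $X_i=(0,1)$ that appear only in the first sum.*

The function $U_L$ is continuous and piecewise affine, with all slopes at least 1. So $\succsim_{\varepsilon,L}$ is regular.

**Lemma 10** *The preference $\succsim_{\varepsilon,L}$ is representable if and only if $L=\rho$. In that case the capacity can be chosen 2-additive.*

**Proof:** Let $L=\rho$. Put $u_3=x_3/\rho$, $u_4=x_4+1$, and $u_i=x_i$ otherwise. Then
$$\begin{aligned}U_\rho+3={}&2u_1+u_2+(3\rho-1)u_3+3\sum_{i\ge4}u_i\\&+\min(u_1,u_2)+\min(u_2,u_3)+\min(u_3,u_4)+\min(u_4,u_1).\end{aligned}$$
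After division by the sum of the coefficients, this is the Choquet integral for a capacity whose Möbius masses are nonnegative and carried by singletons and pairs.

Conversely, suppose that $\succsim_{\varepsilon,L}$ is representable, so that A1–A4 hold by Theorem 1. Call a point *smooth* if the arguments of the four positive parts are nonzero there.

Every indifference class contains a smooth point. Indeed, we can increase $x_1$ and decrease $x_2$ and $x_4$ while staying in the class, and the four arguments are then strictly monotone. Near a smooth point, $U_L$ is an additive representation. So the function $V$ of Lemma 2 is locally, hence globally, an affine function of $U_L$. We take $V=U_L$.

For each $a\in X_i$, a generic $z$ is free for $a$ and makes $(a,z)$ smooth. So $t_i$ is locally affine, and we take $t_i(x_i)=x_i$. By Lemma 3,
$$\begin{aligned}\Gamma_{12}&=\{(s,s):0<s<\varepsilon\},&\Gamma_{23}&=\{(s,\rho s):0<s<\varepsilon\},\\ \Gamma_{34}&=\{(L+\rho s,s):-\varepsilon<s<0\},&\Gamma_{41}&=\{(s,s+1):-\varepsilon<s<0\}.\end{aligned}$$
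The composition of the four links is $s\mapsto s+1-L/\rho$. By A4, $L=\rho$. ■

**Theorem 3** *Let $n\ge4$. Suppose that a first-order sentence holds for every regular preference on $n$ criteria that is representable with a 2-additive capacity. Then it also holds for some regular preference that is not representable by any capacity and any utility functions.*

The proof uses the fact that division by $\rho$ acts in $U_L$ only on very short intervals. That a linear map on a short interval need not be extendable in a definable way is a known phenomenon in model theory [5].

**Proof:** Suppose that the sentence fails for all non-representable regular preferences. By Lemma 10,
$$\text{for all }\varepsilon\in(0,\tfrac12)\text{ and }L\in(1,2),\quad\text{the sentence holds for }\succsim_{\varepsilon,L}\iff L^2=2. \tag{6}$$
The sets $X_i$ and the relation $\succsim_{\varepsilon,L}$ are defined by formulas in the language of ordered fields. So (6) is a sentence of that language. By Tarski's theorem, such a sentence that is true in $\mathbb R$ is true in every real closed field (see [3]).

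Take a real closed field extending $\mathbb R$ and containing a positive infinitesimal $\varepsilon$. We show that, over this field, $\succsim_{\varepsilon,\rho}$ and $\succsim_{\varepsilon,\rho+\varepsilon}$ are isomorphic. This contradicts (6).

Let $\mathcal O$ be the additive group of elements bounded in absolute value by an integer. For $s\in\mathcal O$, let $\operatorname{st}(s)$ be the real number infinitely close to $s$. Since $\rho$ is irrational, there is a $\mathbb Q$-linear map $\lambda:\mathbb R\to\mathbb Q$ with $\lambda(1)=0$ and $\lambda(\rho)=1$. Define
$$\sigma(s)=s+\varepsilon\,\lambda(\operatorname{st}(s)),\qquad s\in\mathcal O.$$
The map $\sigma$ is additive, preserves standard parts and fixes all infinitesimals. Hence it preserves signs and the order. It is a bijection of $\mathcal O$, with inverse $s\mapsto s-\varepsilon\lambda(\operatorname{st}(s))$. Moreover,
$$\sigma(1)=1,\qquad\sigma(\varepsilon)=\varepsilon,\qquad\sigma(\rho)=\rho+\varepsilon.$$
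So $\sigma$ maps each attribute of the first preference onto the corresponding attribute of the second. It remains to check that
$$U_{\rho+\varepsilon}(\sigma(x_1),\dots,\sigma(x_n))=\sigma(U_\rho(x)). \tag{7}$$

The linear term, and the first and third positive parts, commute with $\sigma$. The second and fourth positive parts of $U_\rho$ have the form $(a+b/\rho)^+$, with
$$(a,b)=(x_2,-x_3)\qquad\text{and}\qquad(a,b)=(-x_4,\,x_3-\rho).$$
In both cases $\operatorname{st}(a)\le0$ and $\operatorname{st}(b)\le0$. The corresponding term on the left of (7) is $(\sigma(a)+\sigma(b)/\rho)^+$.

- If $a$ and $b$ are both infinitesimal, then $\sigma$ fixes $a$, $b$ and $(a+b/\rho)^+$.
- Otherwise $a+b/\rho$ and $\sigma(a)+\sigma(b)/\rho$ have the same negative standard part, so both positive parts are zero.

This proves (7). As $\sigma$ preserves the order, it gives the required isomorphism. ■

Applying Theorem 3 to the sentence "all grids of size at most $2K$ are representable" gives the following.

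**Corollary 1** *For every $n\ge4$ and every $K$, there is a non-representable regular preference on $n$ criteria in which every set of at most $K$ comparisons, strict preferences and indifferences alike, is reproduced by some capacity and some utility functions.*

## 6 Conclusion

For continuous and strictly increasing preferences on open intervals, the Choquet integral model with unknown utility functions is characterized by A1–A4, and every failure of the model shows up in a finite example. With two or three criteria, which are the cases examined in [1], A4 follows from the other axioms and examples of bounded size give a complete test. We have not tried to optimize the bound $K(n)$.

With four or more criteria, commensurability can be transmitted around a cycle of criteria whose scales barely overlap. Given A1–A3, the consistency of such cycles is the only further requirement, and no first-order sentence expresses it. For preference learning, this means that fitting all samples of a given size exactly does not guarantee that the model is correct.

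Our positive results do not cover preferences that are only weakly increasing. Theorem 3 applies to any class of preferences that contains the regular ones, so it also rules out a finite first-order characterization in those wider settings when $n\ge4$.
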